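\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym,cite}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{defn}[equation]{Definition}
\newtheorem{exa}[equation]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}
\newcommand{\R}{{\bf R}}
\newcommand{\Rn}{{\bf R}^n}
\newcommand{\M}{{\mathcal M}}
\newcommand{\W}{{\mathcal W}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The structure of arbitrary conservative fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
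\maketitle

\begin{abstract}
Lewis and Tian showed that a semi-algebraic conservative field lies within the Clarke subdifferential plus the normal spaces of a Whitney stratification. We remove the semi-algebraic assumption, and identify the normal spaces exactly. A single Lipschitz function replaces the stratification, its directions of differentiability serving as tangent vectors. One consequence is a pointwise description of all path differentiable functions. We also show that every convex-valued conservative field equals the projection of a Clarke subdifferential in one more variable, semi-algebraic if the data are.
\end{abstract}

\section{Introduction}
Automatic differentiation applies the rules of calculus to a program whether or not its ingredients are smooth, so its output can leave the Clarke subdifferential of the function being computed. For programs built from finitely many semi-algebraic operations, the discrepancy is confined to finitely many lower-dimensional manifolds. Recursion changes the picture. The distance $d$ to the middle-thirds Cantor set, for instance, satisfies
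\[
d(s) ~=~ \tfrac13\, d\big(3\min\{s,1-s\}\big) \qquad (s \in \R).
\]
Applying the sum rule to the zero function, written as $d-d$, produces
\begin{equation} \label{cantor}
\partial d(s) - \partial d(s) ~=~
\begin{cases} [-2,2] & (s \in E) \\ \{0\} & (s \notin E), \end{cases}
\end{equation}
where $E$ consists of the Cantor set and the midpoints of its gaps.

This operator still obeys the chain rule along absolutely continuous curves: it is a {\em conservative field}, in the sense of Bolte and Pauwels \cite{BP}. Functions admitting such a field are called {\em path differentiable}, and appear under other names in \cite{Val,BM}. When a locally Lipschitz function $f$ and a closed, locally bounded, nonempty-valued operator $G$ are both semi-algebraic, Lewis and Tian \cite{LT} proved that $G$ is conservative for $f$ exactly when
\begin{equation} \label{LT}
G(x) ~\subset~ \partial f(x) + \Phi_\W(x) \qquad (x \in \Rn),
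\end{equation}
where $\Phi_\W(x)$ is the normal space to the stratum through $x$ in some semi-algebraic Whitney stratification $\W$. Still in the tame setting, Davis and Drusvyatskiy \cite{DD} treated vector-valued maps and proved equivalence with semismoothness, and Schechtman \cite{Sch} showed that limits of subgradients of uniformly Lipschitz definable families are conservative. Outside that setting, Traor\'e \cite{Tra} constructed conservative fields for piecewise smooth functions. No stratification, even a countable one, can account for the field (\ref{cantor}).

We show that the description (\ref{LT}) nonetheless extends to {\em all} conservative fields, provided that we take normals to a function rather than to a stratification. Given any locally Lipschitz $u \colon \Rn \to \R$, let $\Phi_u(x)$ consist of the vectors orthogonal to every direction along which $u$ is differentiable at $x$. Then (\ref{LT}), with $\Phi_u$ in place of $\Phi_\W$, characterizes the conservative fields of every path differentiable function. Moreover, no superfluous normals are needed: we can arrange
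\[
\spn\big(G(x) - \partial f(x)\big) ~=~ \Phi_u(x) \quad \mbox{at every point } x,
\]
with $u$ semi-algebraic if $f$ and $G$ are. It also emerges that example (\ref{cantor}) is typical. Every conservative field lies within the output of one application of the sum rule, to a difference of two functions satisfying a simple pointwise condition. Finally, for convex-valued fields we replace inclusion by equality: they are the projections of Clarke subdifferentials of path differentiable extensions of $f$ to $\R^{n+1}$. The semi-algebraic version of this result supplies a converse to Schechtman's theorem.

Our main construction belongs to the study of converses to Rademacher's theorem, and borrows from that literature the ideas of width functions and of oscillation on widely separated scales \cite{ACP,AM,MP}. The results of \cite{AM,AAB} identify directions of differentiability almost everywhere with respect to a given measure. Closest to our needs, Maleva and Preiss \cite[Theorem 1.9 and Corollary 1.10]{MP} force nondifferentiability in non-tangential directions at every point of a ``cone unrectifiable'' set, or of suitable countable unions of such sets. We must instead prescribe a possibly discontinuous field of normal spaces, along with a lower bound on the oscillation, and also ensure strict differentiability in all the remaining directions, at every point. A monotone approximation by positive definite matrices makes this possible.

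\section{Characterizing arbitrary fields}
An {\em operator} assigns to each point in $\Rn$ a subset of $\Rn$. We form sums, differences, convex hulls and spans of operators pointwise. An operator is {\em closed} when its graph is closed, and {\em locally bounded} when it maps bounded sets to bounded sets. It is a {\em selection} of any operator whose graph contains its own. We write $B$ for the closed unit ball and $|\cdot|$ for Euclidean and operator norms. ``Smooth'' means $C^1$, and a {\em curve} is an absolutely continuous map $x \colon [0,1] \to \Rn$.

\begin{defn}
{\rm
Let $f \colon \Rn \to \R$ be locally Lipschitz. An operator $G$ satisfies the {\em chain rule} for $f$ if, along every curve and at almost all times $t$,
\[
\tfrac{d}{dt} f\big(x(t)\big) ~=~ \ip{g}{\dot x(t)} \quad \mbox{whenever } g \in G\big(x(t)\big).
\]
If $G$ is also closed, locally bounded and nonempty-valued, it is a {\em conservative field} for $f$. Operators satisfying the chain rule for the zero function are {\em normal to curves}.
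}
\end{defn}

By \cite[Theorem 1 and Corollary 1]{BP}, any conservative field $G$ for $f$ satisfies
\begin{equation} \label{BP}
G = \{\nabla f\} \mbox{ almost everywhere}, \qquad \partial f \subset \conv G \mbox{ everywhere}.
\end{equation}
We use the basic calculus of \cite[Chapter 2]{Cla} freely. In particular, for locally Lipschitz $u$, the operator $\partial u$ is closed and locally bounded, with nonempty convex values. The set $\partial u(x)$ has support function
\[
u^\circ(x;v) ~=~ \limsup_{y \to x,~ s \downarrow 0} \frac{u(y+sv)-u(y)}{s},
\]
and is the convex hull of the limits of gradients at points approaching $x$ outside any given null set. As $s \to 0$ from either side, all cluster points of the quotient
\begin{equation} \label{quotient}
\frac{u(x+sv)-u(x)}{s}
\end{equation}
lie in the interval $\ip{\partial u(x)}{v}$. We denote its upper and lower limits as $s \downarrow 0$ by $\overline D u(x;v)$ and $\underline D u(x;v)$.

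\begin{defn}
{\rm
A locally Lipschitz function $u \colon \Rn \to \R$ is {\em differentiable at $x$ along $v$} if the quotient (\ref{quotient}) has a two-sided limit as $s \to 0$. Its {\em normal operator} is
\[
\Phi_u(x) ~=~ \{ v : u \mbox{ is differentiable at $x$ along } v \}^\perp.
\]
We call $u$ {\em strict} if the interval $\ip{\partial u(x)}{v}$ is a singleton whenever $u$ is differentiable at $x$ along $v$.
}
\end{defn}

Clarke regular functions and their negatives are strict. For convex $u$, the space $\Phi_u(x)$ is the ``${\mathcal V}$-space'' of \cite{LOS}. For any strict $u$, the definition gives
\begin{equation} \label{strict}
\Phi_u ~=~ \spn(\partial u - \partial u).
\end{equation}

Along any curve, at almost all times, both $x(\cdot)$ and $u(x(\cdot))$ are differentiable. The Lipschitz property then makes $u$ differentiable at $x(t)$ along $\dot x(t)$, with
\begin{equation} \label{along}
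\tfrac{d}{dt} u\big(x(t)\big) ~\in~ \ip{\partial u\big(x(t)\big)}{\dot x(t)}.
\end{equation}
Consequently {\em every operator $\Phi_u$ is normal to curves, and every strict function is path differentiable.} The work lies in the following converse, proved in Section~\ref{construction}.

\begin{prop}[Prescribed differentiability] \label{key}
Let $H$ be a closed, locally bounded, nonempty-valued operator that is normal to curves, and define
\[
\sigma(x,v) ~=~ \max_{g \in H(x)} |\ip{g}{v}|.
\]
Then there is a locally Lipschitz function $u \colon \Rn \to \R$ such that, for all $x,v \in \Rn$,
\begin{enumerate}
\item[{\rm (a)}] $\overline D u(x;v) - \underline D u(x;v) \ge 2\sigma(x,v)$;
\item[{\rm (b)}] if $\sigma(x,v) = 0$, then $\ip{\partial u(x)}{v}$ is a singleton.
\end{enumerate}
In particular, $u$ is strict and $\Phi_u = \spn H$.
\end{prop}

Our main result follows.

\begin{thm}[Arbitrary conservative fields] \label{main}
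For any locally Lipschitz function $f \colon \Rn \to \R$ and any closed, locally bounded, nonempty-valued operator $G$, the following properties are equivalent.
\begin{enumerate}
\item[{\rm (i)}] $G$ is a conservative field for $f$.
\item[{\rm (ii)}] $G - \partial f$ is a selection of $\Phi_u$ for some locally Lipschitz function $u \colon \Rn \to \R$.
\item[{\rm (iii)}] $G$ is a selection of $\partial p - \partial u$ for some strict functions $p$ and $u$ with $f = p-u$.
\end{enumerate}
When they hold, we can choose the functions in {\rm (iii)} so that
\begin{equation} \label{exact}
\Phi_u(x) ~=~ \Phi_p(x) ~=~ \spn\big(G(x) - \partial f(x)\big) \quad \mbox{for all } x \in \Rn.
\end{equation}
In particular, if $f$ is path differentiable, then $G$ is a conservative field for $f$ if and only if it is a selection of $\partial f + \Phi_u$ for some locally Lipschitz function $u$.
\end{thm}

\pf
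Assume (i). The operator $H = G - \partial f$ is closed, locally bounded and nonempty-valued, and by (\ref{BP}) it is normal to curves. Take $u$ from Proposition~\ref{key}, and set $p = f+u$. Then $u$ is strict and $\Phi_u = \spn H$, which proves (ii).

Fix $x$ and $v$, and write $\sigma = \sigma(x,v)$ and $\ip{\partial f(x)}{v} = [a,b]$. By (\ref{BP}) we have $\partial f - \partial f \subset \conv H$, so $b-a \le \sigma$. Since
\[
\overline D p(x;v) \ge \overline D u(x;v) + a \quad \mbox{and} \quad
\underline D p(x;v) \le \underline D u(x;v) + b,
\]
property (a) gives $\overline D p(x;v) - \underline D p(x;v) \ge \sigma$. Thus $p$ is not differentiable at $x$ along $v$ if $\sigma > 0$. If $\sigma = 0$, then $\ip{\partial p(x)}{v}$ is a singleton, by (b) and the inclusion $\partial p \subset \partial f + \partial u$. Hence $p$ is strict and (\ref{exact}) holds. Furthermore,
\[
\max \ip{\partial p(x) - \partial u(x)}{v} ~\ge~ \overline D p(x;v) - \underline D u(x;v)
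~\ge~ a + 2\sigma ~\ge~ \max \ip{G(x)}{v}.
\]
As $v$ was arbitrary, the compact convex set $\partial p(x) - \partial u(x)$ contains $G(x)$, proving (iii).

Conversely, (iii) implies (i) because $\partial p$ and $\partial u$ satisfy the chain rule for $p$ and $u$. Now assume (ii), and consider a curve. At almost all times $t$, the velocity $\dot x(t)$ is orthogonal to $\Phi_u(x(t))$, and by (\ref{along}) some $y \in \partial f(x(t))$ satisfies $\frac{d}{dt} f(x(t)) = \ip{y}{\dot x(t)}$. Every $g \in G(x(t))$ has $g - y \in \Phi_u(x(t))$, so we may replace $y$ by $g$, and (i) follows.

For the last claim, (ii) implies $G \subset \partial f + \Phi_u$, and when $f$ is path differentiable this sum satisfies the chain rule.
\finpf

We obtain a description of path differentiability involving neither curves nor null sets.

\begin{cor}[Path differentiability]
A function on $\Rn$ is path differentiable if and only if it is the difference of two strict functions.
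\end{cor}

Closedness and local boundedness are inessential for the description by normals. A $\sigma$-compact graph suffices, and we can say precisely which normal operators occur.

\begin{thm}[Normal operators] \label{normal}
The normal operators of strict functions are exactly the subspace-valued operators that have $\sigma$-compact graph and are normal to curves. An operator with $\sigma$-compact graph satisfies the chain rule for a path differentiable function $f$ if and only if it is a selection of $\partial f + \Phi_u$ for some strict function $u$.
\end{thm}

\pf
For strict $u$, equation (\ref{strict}) shows that $\Phi_u$ is the union of the closed operators $j(\partial u - \partial u)$, for $j=1,2,\ldots$, so its graph is $\sigma$-compact. We have already seen that it is normal to curves.

Conversely, let $H$ be any operator that is normal to curves and whose graph is a union of compact sets $K_1,K_2,\ldots$. Choose $\epsilon_j > 0$ with $\epsilon_j|g| \le 1/j$ for all $(x,g) \in K_j$. The set
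\[
\big(\Rn \times \{0\}\big) ~\cup~ \bigcup_j \{ (x,\epsilon_j g) : (x,g) \in K_j \}
\]
is the graph of a closed, bounded, nonempty-valued operator with the same span as $H$. Proposition~\ref{key} therefore gives a strict $u$ with $\Phi_u = \spn H$. This proves the first claim. If $G$ has $\sigma$-compact graph and satisfies the chain rule for $f$, the same argument applies to $H = G - \partial f$, giving $G \subset \partial f + \Phi_u$. The reverse implication holds because $\partial f + \Phi_u$ satisfies the chain rule.
\finpf

The hypotheses on $H$ in this proof survive countable unions. One function $u$ therefore serves for countably many fields at once, and in particular for all the rows of a conservative Jacobian.

\begin{exa}
{\rm
The distance $d$ to the Cantor set is smooth outside the set $E$ in (\ref{cantor}), and has a corner at the midpoint of each gap. At a point of the Cantor set its derivative could only be zero, yet for every $k$ it takes the value $3^{-k}/6$ within distance $3^{-k}/2$ of that point. Thus $d$ is strict, and $\Phi_d$ is the span of the field (\ref{cantor}).

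This field also shows that we cannot replace ``strict'' by ``Clarke regular'' in Theorem~\ref{main}. A regular function on $\R$ has one-sided derivatives everywhere. They agree outside a countable set, and where they agree the subdifferential is a singleton.
}
\end{exa}

\section{Prescribing directions of differentiability} \label{construction}
Throughout this section, $H$ and $\sigma$ are as in Proposition~\ref{key}. We first encode $\spn H$ as the range of a decreasing limit of continuous matrix fields. We next approximate those fields by Jacobians of small maps, from which we assemble $u$. ``Decreasing'' refers to the positive semidefinite order on symmetric matrices.

The rank-one update in the first step is the familiar Bregman projection for the log-determinant divergence: see \cite{KSD}, for example.

\begin{lem}[Monotone approximation] \label{monotone}
There is a decreasing sequence of continuous fields $S_k$ of positive definite $n \times n$ matrices on $\Rn$ whose pointwise limit $S$ satisfies, for all $x$ and $v$,
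\[
|S(x)v| \ge \sigma(x,v), \qquad \mbox{and} \qquad S(x)v = 0 ~\mbox{ if }~ \sigma(x,v) = 0.
\]
\end{lem}

\pf
Dividing $H$ by a positive continuous function, and multiplying the resulting fields by the same function, we may assume that $H$ takes values in $B$. For each $v$, the function $\sigma(\cdot,v)$ is bounded, nonnegative and upper semicontinuous, and so is the infimum of countably many strictly positive continuous functions. Letting $v$ range over a countable dense subset $V$ of the unit sphere, we obtain vectors $v_k \in V$ and continuous functions $\beta_k > 0$, for $k \ge 1$, such that
\[
\sigma(x,v) ~=~ \inf\{ \beta_k(x) : v_k = v \} \qquad (x \in \Rn,~ v \in V).
\]
Starting from $A_0 = I$, define, pointwise in $x$,
\[
\alpha_k = \ip{A_{k-1}v_k}{v_k}, \qquad
\omega_k = \max\Big\{ 0, \frac{1}{\beta_k} - \frac{1}{\alpha_k} \Big\}, \qquad
A_k^{-1} = A_{k-1}^{-1} + \omega_k v_k v_k^T.
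\]
The fields $A_k$ are continuous and positive definite, and they decrease to some limit $A$. The Sherman--Morrison formula gives
\[
\ip{A_k v_k}{v_k} ~=~ \frac{\alpha_k}{1+\omega_k\alpha_k} ~=~ \min\{\alpha_k,\beta_k\}.
\]
Hence $\ip{A(x)v}{v} \le \sigma(x,v)$ for all $v \in V$, and by continuity in $v$, for all unit vectors.

For a lower bound, observe that whenever $\omega_k > 0$ we have
\[
\omega_k \beta_k^2 ~=~ \frac{\beta_k}{\alpha_k}(\alpha_k - \beta_k)
~\le~ \ip{(A_{k-1}-A_k)v_k}{v_k} ~\le~ \tr(A_{k-1}-A_k).
\]
Summing gives $\sum_k \omega_k\beta_k^2 \le n$. Any $g \in H(x)$ satisfies $|\ip{g}{v_j}| \le \beta_j(x)$ for all $j$, so
\[
\ip{A_k(x)^{-1}g}{g} ~=~ |g|^2 + \sum_{j \le k} \omega_j(x)\ip{g}{v_j}^2 ~\le~ 1+n.
\]
By the Cauchy--Schwarz inequality, $\ip{g}{v}^2 \le (1+n)\ip{A_k(x)v}{v}$ for all $v$. Altogether,
\[
\frac{\sigma(x,v)^2}{1+n} ~\le~ \ip{A(x)v}{v} ~\le~ \sigma(x,v) \qquad (|v|=1).
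\]
The matrix square root is continuous and order-preserving, so the fields $S_k = \sqrt{1+n}\,A_k^{1/2}$ have the required properties.
\finpf

The second step is the only place where we use normality to curves. The potential $\varphi$ below is a variant of the width functions of \cite{ACP}: compare \cite[Lemma 2.4]{MP}.

\begin{lem}[Small potentials] \label{potential}
For any $R,\delta > 0$ and any index $m$, there exist a finite convex combination $T$ of the fields $S_k$ with $k > m$, and a smooth map $h \colon \Rn \to \Rn$, such that
\[
|h| \le \delta \quad \mbox{and} \quad |\nabla h - T| \le \delta \quad \mbox{on } RB.
\]
\end{lem}

\pf
Let $D = (R+1)B$ and $\epsilon = \delta/(2\sqrt n)$. The set $\Gamma$ of $1$-Lipschitz curves in $D$ is compact in the uniform metric. Define maps $J_k \colon \Gamma \to \Rn$ by
\[
J_k(x) ~=~ \int_0^1 S_k\big(x(t)\big)\dot x(t)\,dt.
\]
Each $J_k$ is continuous, since uniform convergence in $\Gamma$ implies weak convergence of the velocities in $L^2$. The maps $J_k$ are uniformly bounded, since the fields $S_k$ decrease. Because $H$ is normal to curves, Lemma~\ref{monotone} gives $S(x(t))\dot x(t) = 0$ almost always, so $J_k \to 0$ pointwise on $\Gamma$. By the Riesz representation and dominated convergence theorems, $J_k \to 0$ weakly in the Banach space $C(\Gamma,\Rn)$. Mazur's lemma now yields a convex combination $T$ of the fields $S_k$, for $k > m$, with $|\int_0^1 T(x)\dot x\,dt| \le \epsilon$ for all $x \in \Gamma$.

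Let $\tau$ be any row of $T$. A polygonal path $\gamma$ in $D$ of length $L(\gamma)$ splits into at most $L(\gamma)+1$ pieces of length at most one, so the line integral $\int_\gamma \tau$ is at most $\epsilon(L(\gamma)+1)$. Allowing constant paths, the function
\[
\varphi(y) ~=~ \sup \Big\{ \int_\gamma \tau - \epsilon L(\gamma) ~:~ \gamma \mbox{ a polygonal path in $D$ ending at } y \Big\}
\]
therefore takes values in $[0,\epsilon]$. Appending a segment, in either direction, shows
\[
\Big| \varphi(z) - \varphi(y) - \int_{[y,z]} \tau \Big| ~\le~ \epsilon|z-y| \qquad (y,z \in D).
\]
Thus $\varphi$ is Lipschitz on $D$, with $|\nabla\varphi - \tau| \le \epsilon$ almost everywhere. Extend $\varphi$ by zero and mollify at a small scale. Since $\tau$ is uniformly continuous on $D$, we obtain a smooth function with values in $[0,\epsilon]$ whose gradient is within $2\epsilon$ of $\tau$ on $RB$. These functions, one for each row, are the components of $h$.
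\finpf

\noindent{\bf Proof of Proposition \ref{key}\ \ }
Fix a dense sequence $c_1,c_2,\ldots$ in $B$, and set $c_0 = 0$, $u_0 = 0$ and $r_0 = 1$. At step $k \ge 1$, Lemma~\ref{potential} provides a convex combination $T_k$ of fields $S_j$, with indices exceeding all those used earlier, and a smooth map $h_k$ such that
\[
|h_k| \le 2^{-k}r_{k-1} \quad \mbox{and} \quad |\nabla h_k - T_k| \le 2^{-k} \quad \mbox{on } kB.
\]
Define the smooth function
\[
u_k ~=~ u_{k-1} + \ip{c_k - c_{k-1}}{h_k},
\]
and then choose $r_k \in (0,r_{k-1}/2]$ so small that
\begin{equation} \label{affine}
|u_k(x+r_kv) - u_k(x) - r_k\ip{\nabla u_k(x)}{v}| ~\le~ 2^{-k}r_k \qquad (x \in kB,~ v \in B).
\end{equation}
The functions $u_k$ converge locally uniformly to a function $u$, with
\begin{equation} \label{tail}
|u - u_k| ~\le~ 2^{1-k}r_k \quad \mbox{on } kB.
\end{equation}

The fields $T_k$ decrease to $S$, so each difference $\Delta_j = T_j - T_{j+1}$ is positive semidefinite. Summation by parts gives
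\begin{equation} \label{gradient}
\nabla u_k ~=~ e_k + \sum_{j=1}^{k-1} \Delta_j c_j + T_k c_k,
\end{equation}
where the errors $e_k = \sum_{j \le k} (\nabla h_j - T_j)^T(c_j - c_{j-1})$ converge locally uniformly to a continuous map $e$. The norm of a positive semidefinite matrix is at most its trace, so
\[
\sum_{j<k} |\Delta_j| + |T_k| ~\le~ \tr T_1.
\]
The gradients $\nabla u_k$ are therefore uniformly bounded on bounded sets, and $u$ is locally Lipschitz.

To prove (a), fix $x$ and, without loss of generality, a unit vector $v$. By (\ref{gradient}), the vectors $\nabla u_k(x) - S(x)c_k$ converge to $a = e(x) + \sum_j \Delta_j(x)c_j$. With (\ref{affine}) and (\ref{tail}), this shows
\[
\frac{u(x+r_kv) - u(x)}{r_k} - \ip{c_k}{S(x)v} ~\to~ \ip{a}{v}.
\]
Every point of $B$ is a cluster point of the sequence $(c_k)$, so both numbers $\ip{a}{v} \pm |S(x)v|$ are cluster points of these quotients. Since $|S(x)v| \ge \sigma(x,v)$, property (a) follows.

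To prove (b), note that any positive semidefinite matrix $P$ and any $c \in B$ satisfy $|\ip{Pc}{v}| \le (\tr P)^{1/2}\ip{Pv}{v}^{1/2}$. For $k > m$, the matrices $\Delta_m,\ldots,\Delta_{k-1},T_k$ sum to $T_m$. The Cauchy--Schwarz inequality therefore gives, everywhere on $\Rn$,
\[
\Big| \Big\langle \sum_{j=m}^{k-1} \Delta_j c_j + T_k c_k \,,\, v \Big\rangle \Big|
~\le~ \zeta_m, \qquad \mbox{where } \zeta_m = (\tr T_m)^{1/2}\ip{T_m v}{v}^{1/2}.
\]
Writing $a_m = e + \sum_{j<m}\Delta_j c_j$, we deduce from (\ref{gradient}) that
\[
|\ip{\nabla u_k - a_m}{v}| ~\le~ \zeta_m + |e_k - e|\,|v|.
\]
Integrate along a segment and let $k \to \infty$: for all $y \in \Rn$ and $s > 0$,
\[
\Big| u(y+sv) - u(y) - \int_0^s \ip{a_m(y+tv)}{v}\,dt \Big| ~\le~ \int_0^s \zeta_m(y+tv)\,dt.
\]
Both $a_m$ and $\zeta_m$ are continuous, so $u^\circ(x;\pm v) \le \pm\ip{a_m(x)}{v} + \zeta_m(x)$. The interval $\ip{\partial u(x)}{v}$ thus has length at most $2\zeta_m(x)$, for every $m$. If $\sigma(x,v) = 0$, then $S(x)v = 0$, so $\zeta_m(x) \to 0$, and (b) follows.

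Together, (a) and (b) show that $u$ is differentiable at $x$ along $v$ exactly when $v$ is orthogonal to $H(x)$, and that $u$ is strict.
\finpf

\section{Sharpening the semi-algebraic case} \label{tame}
Even for semi-algebraic data, a stratification cannot always achieve the equality (\ref{exact}). Consider the conservative field for the zero function on $\R^2$ whose value is $[-1,1] \times \{0\}$ at the origin and zero elsewhere: no stratification has its span as normal operator. A semi-algebraic function, here $\sqrt{x_1^2 + x_2^4}$, does better.

We use standard facts about semi-algebraic choice, monotonicity and stratification \cite{BCR,DM}, along with the following form of the generic continuity theorem of Daniilidis and Pang \cite{DP}, for which we include a proof. For an operator $G$ with nonempty compact values, we write
\[
\mu(x,v) ~=~ \max \ip{G(x)}{v}.
\]

\begin{lem} \label{generic}
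Let $G$ be a locally bounded semi-algebraic operator with nonempty compact convex values. Then $\Rn$ is a finite disjoint union of semi-algebraic smooth manifolds, on each of which $G$ is locally Lipschitz in the Hausdorff distance.
\end{lem}

\pf
It suffices to show that every nonempty semi-algebraic smooth manifold has a nonempty relatively open subset on which $G$ is Lipschitz. Indeed, the points of such a manifold near which the restriction of $G$ fails to be Lipschitz then form a semi-algebraic set of smaller dimension, and we conclude by induction.

Using a semi-algebraic chart, regard $G$ as defined near a closed cube $Q \subset \R^q$, with values in a ball $RB$. Let $e$ be a coordinate vector or its negative. For $x$ near $Q$ and small $s > 0$, let $\delta_s(x)$ be the Hausdorff distance between $G(x+se)$ and $G(x)$. Choose $v_s(x) \in B$, semi-algebraic in $(x,s)$, with
\[
\delta_s(x) ~=~ \big|\mu\big(x+se,v_s(x)\big) - \mu\big(x,v_s(x)\big)\big|.
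\]
Setting $m_s(x) = \mu(x,v_s(x))$, we obtain
\[
\delta_s(x) ~\le~ |m_s(x+se) - m_s(x)| + R\,|v_s(x+se) - v_s(x)|.
\]
On each line parallel to $e$, the function $m_s$ and the components of $v_s$ are uniformly bounded and piecewise monotone, with a number of pieces bounded independently of the line and of $s$. Their variations are therefore uniformly bounded, whence $\int_Q \delta_s = O(s)$.

The limit of $\delta_s(x)/s$ as $s \downarrow 0$ exists in $[0,+\infty]$ and is semi-algebraic in $x$. By Fatou's lemma it is finite almost everywhere. Hence on some open subcube these limits are bounded, for all $2q$ choices of $e$. There $G$ is Lipschitz along coordinate lines, with a common constant, and so is Lipschitz.
\finpf

Now let $G$ be a convex-valued semi-algebraic conservative field for a semi-algebraic locally Lipschitz function $f$, and let $P(x)$ be the orthogonal projector onto $\spn(G(x) - \partial f(x))$. Refine the partition in Lemma~\ref{generic} to a semi-algebraic $C^3$ Whitney stratification such that $f$ and $P$ are smooth on each stratum $\M$. The frontier $\cl\M \setminus \M$ is closed, and is a union of strata of smaller dimension. The chain rule along smooth curves in $\M$, together with the continuity of $G$ on $\M$, gives the projection formula of \cite[Theorem 4]{BP}:
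\begin{equation} \label{projection}
G(x) ~\subset~ \nabla_\M f(x) + N_\M(x) \qquad (x \in \M).
\end{equation}
Here $\nabla_\M f$ is the Riemannian gradient and $N_\M$ the normal space. Since $\partial f \subset G$, the range of $P(x)$ lies in $N_\M(x)$.

Each stratum $\M$ has an open semi-algebraic {\em tubular neighborhood} $U$, disjoint from its frontier, on which the nearest-point projection $\pi \colon U \to \M$ is single-valued, semi-algebraic and smooth. At $x \in \M$, the derivative of the map $z(y) = y - \pi(y)$ is the orthogonal projector onto $N_\M(x)$.

\begin{thm}[Semi-algebraic normals] \label{sa}
If $G$ is a semi-algebraic conservative field for a semi-algebraic locally Lipschitz function $f$, then $\spn(G - \partial f) = \Phi_u$ for some semi-algebraic, locally Lipschitz, Clarke regular function $u$.
\end{thm}

\pf
Replacing $G$ by $\conv G$ leaves the span unchanged, so we may use the stratification above. On the tubular neighborhood $U$ of a stratum $\M$, define a smooth semi-algebraic map into $\R^{n+1}$ by
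\[
w(y) ~=~ \big( P(\pi(y))\,z(y) \,,\, |z(y)|^2 \big).
\]
It vanishes exactly on $\M$, where its derivative is $v \mapsto (P(x)v,0)$.

Every closed semi-algebraic set is the zero set of a smooth semi-algebraic function \cite[Theorem C.11]{DM}. Let $\psi$ be such a function for the complement of $U$. By the {\L}ojasiewicz inequality \cite[Proposition 2.6.4]{BCR}, any continuous semi-algebraic function on $U$, multiplied by a high enough power of $\psi$, extends continuously by zero. Applying this to $w$ and $\nabla w$, we see that for large $N$ the map $c_\M = \psi^N w$, extended by zero, is smooth on $\Rn$, with derivative zero outside $U$.

The function $|c_\M|$, being a convex function of a smooth map, is regular. By the chain rule, its subdifferential is a singleton outside $\M$, and equals $\psi(x)^N P(x)B$ at $x \in \M$. Hence $u = \sum_\M |c_\M|$ is regular, and at every point $x$ the set $\partial u(x)$ is a translate of a nonzero multiple of $P(x)B$. Equation (\ref{strict}) completes the proof.
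\finpf

The characterization (\ref{LT}) is a consequence. A semi-algebraic locally Lipschitz function $u$ is smooth on the strata of some semi-algebraic Whitney stratification $\W$, and then $\Phi_u \subset \Phi_\W$. In the other direction, each $\Phi_\W$ is closed and normal to curves, so it is itself one of the operators $\Phi_u$, by Theorem~\ref{normal}.

\section{Representing fields exactly}
We have determined the span of $G - \partial f$, but have so far described $G$ itself only as a selection. One extra variable yields an equation for $G$. Given a locally Lipschitz function $F \colon \Rn \times \R \to \R$, define
\[
\partial_x F(x,\lambda) ~=~ \{ g : (g,\xi) \in \partial F(x,\lambda) \mbox{ for some } \xi \in \R \}.
\]
These sets are convex, so we must restrict attention to convex-valued fields. In the general case we use disjoint bumps with slowly varying cutoffs, in the spirit of the constructions that prescribe a Clarke Jacobian at a single point \cite{BFK}. The semi-algebraic case needs a different, finite construction.

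\begin{thm}[Exact representation] \label{trace}
A convex-valued operator $G$ is a conservative field for a locally Lipschitz function $f \colon \Rn \to \R$ if and only if there is a path differentiable function $F \colon \Rn \times \R \to \R$ satisfying
\[
f(x) = F(x,0) \quad \mbox{and} \quad G(x) = \partial_x F(x,0) \qquad (x \in \Rn).
\]
If $f$ and $G$ are semi-algebraic, the same equivalence holds with ``semi-algebraic and locally Lipschitz'' in place of ``path differentiable''.
\end{thm}

\pf
Given such an $F$, the operator $\partial_x F(\cdot,0)$ is closed, locally bounded and nonempty-valued, and the chain rule for $F$ along curves $(x(t),0)$ shows that it is conservative for $f$. Semi-algebraic locally Lipschitz functions are path differentiable \cite[Proposition 2]{BP}. It therefore remains to construct $F$ from a convex-valued conservative field $G$.

\medskip
\noindent{\em The general case.}
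Choose a sequence $(x_k,g_k)$ in the graph of $G$ having every point of the graph as a cluster point. By (\ref{BP}), there are points $y_k$ with $|y_k - x_k| \le 1/k$ at which $G(y_k) = \partial f(y_k)$ is a singleton $\{a_k\}$. Choose radii $0 < \rho_k < 4^{-k}/2$ such that
\[
\partial f(y) ~\subset~ a_k + \tfrac1k B \quad \mbox{whenever } |y - y_k| \le \rho_k.
\]
The closed balls $B_k \subset \R^{n+1}$ with centers $(y_k,4^{-k})$ and radii $\rho_k$ are disjoint, and accumulate only on the hyperplane $\lambda = 0$, which they do not meet. Since $1/s$ is not integrable at zero, there are smooth functions $\eta_k \colon [0,\infty) \to [0,1]$, equal to one near zero and to zero beyond $\rho_k/2$, with $s|\eta_k'(s)|\,|g_k - a_k| \le 1/k$ for all $s$. The smooth function
\[
b_k(y,\lambda) ~=~ \eta_k\big( |(y - y_k,\lambda - 4^{-k})| \big)\,\ip{g_k - a_k}{y - y_k}
\]
is supported in $B_k$, and its gradient stays within $1/k$ of the segment from the origin to $(g_k - a_k,0)$. The vectors $g_k - a_k$ are bounded as $B_k$ ranges over the balls meeting any given bounded set. Hence $b = \sum_k b_k$ is locally Lipschitz. It vanishes on the hyperplane and is smooth elsewhere. Set $F(y,\lambda) = f(y) + b(y,\lambda)$.

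For $\lambda \ne 0$, the set $\partial_x F(y,\lambda)$ lies within $2/k$ of the segment $[a_k,g_k]$ if $(y,\lambda) \in B_k$, and lies in $G(y)$ if $(y,\lambda)$ is in none of the balls. Since $G$ is closed and convex-valued and the hyperplane is a null set, we deduce $\partial_x F(x,0) \subset G(x)$. The reverse inclusion holds because $\partial F$ is closed and $\partial F(y_k,4^{-k}) = \{(g_k,0)\}$.

Finally, consider a curve $(x(t),\lambda(t))$. At almost all times when $\lambda(t) \ne 0$, the chain rule holds for $\partial F$, because $f$ is path differentiable and $b$ is smooth there. At almost all times when $\lambda(t) = 0$ we have $\dot\lambda(t) = 0$. The derivative of $b$ along the curve then vanishes, since locally $b = O(|\lambda|)$, and the chain rule for $\partial F$ reduces to that for $G$. Thus $F$ is path differentiable.

\medskip
\noindent{\em The semi-algebraic case.}
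We use the stratification and notation of Section~\ref{tame}. On the tubular neighborhood $U$ of a stratum $\M$, define the semi-algebraic locally Lipschitz function
\[
\ell(y) ~=~ f\big(\pi(y)\big) + \mu\big(\pi(y),z(y)\big).
\]
It agrees with $f$ on $\M$, and we claim
\begin{equation} \label{model}
\partial\ell(x) ~=~ G(x) \qquad (x \in \M).
\end{equation}
To see this, let $y \to x$ and $s \downarrow 0$, and put $y' = y + sv$. Since $G$ is locally Lipschitz on $\M$, replacing $\mu(\pi(y'),z(y'))$ by $\mu(\pi(y),z(y'))$ causes an error $O(s|z(y')|) = o(s)$. Sublinearity therefore gives
\[
\ell(y') - \ell(y) ~\le~ f\big(\pi(y')\big) - f\big(\pi(y)\big) + \mu\big(\pi(y),z(y') - z(y)\big) + o(s),
\]
with equality when $y = x$. After division by $s$, the right-hand side tends to $\ip{\nabla_\M f(x)}{v} + \mu(x,\nabla z(x)v)$, which equals $\mu(x,v)$ by (\ref{projection}). Thus $\ell^\circ(x;v) = \mu(x,v)$, proving (\ref{model}).

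For $x \in \M$, let $\epsilon(x) = \min\{1,\dist(x,\cl\M \setminus \M)\} > 0$, where the distance to the empty set is $+\infty$. By (\ref{model}) and the continuity of $G$ on $\M$, the semi-algebraic set of points $y \in U$ satisfying
\begin{equation} \label{thin}
\partial\ell(y) ~\subset~ G\big(\pi(y)\big) + \epsilon\big(\pi(y)\big)B
\end{equation}
is a neighborhood of $\M$. Replace $U$ by its interior, and define on $\Rn \times \R$ the semi-algebraic locally Lipschitz function
\[
\theta(y,\lambda) ~=~ \max\Big\{ 0 \,,\, \min\{1,\lambda^2\} \min\{1,\dist^2(y,\Rn \setminus U)\} - \dist^2(y,\M) \Big\}.
\]
Wherever $\theta > 0$, we have $y \in U$ and $|y - \pi(y)| < \min\{1,|\lambda|\}$. Wherever $\theta$ is differentiable, we have $|\nabla_y\theta| \le 4|\lambda|$.

List the strata $\M_1,\ldots,\M_m$ in order of nonincreasing dimension, and index the objects above accordingly. Starting from $F_0(y,\lambda) = f(y)$, define
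\[
F_i ~=~
\begin{cases}
\min\big\{ \max\{\ell_i \,,\, F_{i-1} - \theta_i\} \,,\, F_{i-1} + \theta_i \big\} & \mbox{where } \theta_i > 0 \\
F_{i-1} & \mbox{elsewhere,}
\end{cases}
\]
and let $F = F_m$. These functions are semi-algebraic. Since $|F_i - F_{i-1}| \le \theta_i$, they are continuous, and $F(\cdot,0) = f$.

By induction, near each point $(y,\lambda)$ of some dense open semi-algebraic set $\Omega$, the function $F$ coincides with a signed sum of some of the functions $\theta_j$, plus either $f$ or else some $\ell_i$ with $\theta_i(y,\lambda) > 0$. We may assume that all these functions are smooth near the point. By (\ref{thin}), the gradient $\nabla F$ is bounded on bounded subsets of $\Omega$. Almost every line segment lies in $\Omega$ apart from finitely many points, so the continuous function $F$ is locally Lipschitz.

Now let $(y,\lambda) \to (x,0)$ along a sequence in $\Omega$ for which $\nabla_y F$ converges to some vector $g$. The gradients $\nabla_y\theta_j$ tend to zero. Along a subsequence, therefore, $g$ is the limit either of $\nabla f(y) \in G(y)$, in which case $g \in G(x)$, or of $\nabla\ell_i(y)$ for a fixed index $i$ with $\theta_i(y,\lambda) > 0$. In the latter case $\pi_i(y) \to x$. If $x \in \M_i$, then $g \in G(x)$ by (\ref{model}). Otherwise $x$ lies in the frontier of $\M_i$, so $\epsilon_i(\pi_i(y)) \to 0$, and $g \in G(x)$ by (\ref{thin}). Taking convex hulls shows $\partial_x F(x,0) \subset G(x)$.

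For the reverse inclusion, let $x \in \M_i$, let $\lambda > 0$ be small, and consider any $j \ne i$. If $x \notin \cl\M_j$, then $\theta_j$ vanishes near $(x,\lambda)$. If $x \in \cl\M_j$, then $j < i$ and $x \notin U_j$, so $\theta_j(x,\lambda) = 0$. Consequently $F = F_i$ near $(x,\lambda)$, and $F_{i-1}(x,\lambda) = f(x) = \ell_i(x)$. Since $\theta_i(x,\lambda) > 0$, continuity gives $F = \ell_i$ near $(x,\lambda)$, so
\begin{equation} \label{attained}
\partial F(x,\lambda) ~=~ G(x) \times \{0\}.
\end{equation}
Letting $\lambda \downarrow 0$ completes the proof.
\finpf

In the semi-algebraic case, the functions $F(\cdot,\lambda)$ converge to $f$ as $\lambda \downarrow 0$. Their subdifferentials lie in $\partial_x F(\cdot,\lambda)$, and, by the proof of (\ref{attained}), equal $G(x)$ at any fixed point $x$ once $\lambda$ is small. Every convex-valued semi-algebraic conservative field for $f$ is therefore exactly the set of limits of subgradients of a semi-algebraic family. This is the converse to \cite{Sch} promised in the introduction.

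\end{document}
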